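# Prediction with Experts Hidden in an Arbitrary Normed Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with expert advice when the experts are points of the unit ball of a Banach space $X$, the losses come from functionals in the dual ball, and the learner sees only the loss values. Hazan, Koren, Livni and Mansour (2016) proposed this game for an arbitrary pair of dual norms, seeking regret bounds that do not depend on the number of experts. We determine its value, including the leading constant, for every infinite-dimensional $X$. The value is $(1+o(1))\,T\rho_T(X)$, where $\rho_T(X)$ is the largest margin of a triangular pattern of length $T$ in $X$. One algorithm, Double-Hedge, attains it for all spaces at once without being told the norm. The algorithm joins experts whose mean losses are similar and learns on independent sets of the resulting graphs. The value is sublinear if $X$ is superreflexive and equals $2T$ otherwise. For $\ell_p$ with $1<p<\infty$, it is asymptotic to $\pi\cot\big(\frac{\pi}{2p^*}\big)T/\ln T$, where $p^*=\max\{p,\frac p{p-1}\}$. Every order $T/(\ln T)^\theta$ with $0<\theta\le1$ occurs for some space.

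## 1 Introduction

Prediction with expert advice is a basic model of online learning. In each of $T$ rounds the learner spreads its weight over $N$ experts and then sees the loss of each one. It aims to do almost as well as the best expert in hindsight. The optimal regret has order $\min\{T,\sqrt{T\ln N}\}$ (Cesa-Bianchi and Lugosi, 2006), so a very large pool is useful only if it has structure.

A common form of structure is geometric: experts are bounded vectors and losses are bounded linear functionals. When these vectors are visible, mirror descent gives nearly optimal regret that depends on the norm and not on $N$ (Srebro et al., 2011). Often they are not visible. Consider a platform that combines forecasting models supplied by outside vendors. The models may all be norm-bounded linear predictors on a common set of features, yet the platform records only their scores. It knows neither the features nor the norm.

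Hazan et al. (2016, Section 6) asked what can be achieved with such a hidden embedding. Their Open Problem 2 asks whether regret $O(\sqrt T)$ is possible in a Hilbert space, and they go on to propose the same game for any norm and its dual. We solve the general problem.

One step of our algorithm uses an idea that Qi et al. (2024) developed for stochastic bandits with a growing set of arms. They connect arms whose means are close, build an independent set greedily, choose one of its members, and continue inside that member's neighborhood. The independent set stays small however many arms there are. We apply this step repeatedly to the empirical means of adversarial losses. Each application costs $O(\log T)$ bits and yields one more representative of the best expert. The geometry of the hidden space limits how many applications are needed.

We make three contributions.

1. We introduce the ladder margins $\rho_n(X)$ of a Banach space and establish their structure. We show that every learner suffers regret $T\rho_T(X)$ in the worst case, even if it knows $X$.

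2. We propose Double-Hedge and bound its regret on every loss sequence, with no dependence on $N$. For every infinite-dimensional $X$, this bound matches the lower bound up to a factor $1+o(1)$. So knowing the norm does not help to first order.

3. We compute the rate for concrete spaces. For $X=\ell_p(Y)$, the coefficient of $T/\ln T$ is exactly $\pi$ times the norm of the Hilbert transform on $L_p(\mathbb R;Y)$. We also construct spaces with each slower rate $T/(\ln T)^\theta$.

## 2 Related Works

Hidden structure among experts was studied by Gofer et al. (2013). They showed that regret $\Theta(\sqrt{nT})$ is optimal when a large pool contains only $n$ distinct experts. Hazan et al. (2016) proved an $O(d\sqrt T)$ bound for loss matrices of rank $d$, and Koren and Livni (2017) improved it to $\tilde O(\sqrt{dT})$. Cohen and Mannor (2017) built a packing of the experts online and obtained $\tilde O(\alpha T+\mathcal N+\sqrt{\mathcal NT})$, where $\mathcal N$ is the $\alpha$-covering number of the experts in the supremum norm. These bounds are vacuous in infinite dimension. For example, the $T\times T$ identity matrix embeds in Hilbert space, yet it has rank $T$ and covering number $T$. Foster et al. (2017) treated rank, approximate rank and max norm in a supervised variant, with bounds that retain a dependence on $\log N$. UMD spaces appear in their work through decoupling inequalities.

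The closest algorithmic work is that of Assos et al. (2023) on learning with an ERM oracle. They run multiplicative weights on a pool of hypotheses, enlarge the pool when it fails, and bound the number of failures by a threshold dimension of mixtures. Our inner learner follows this scheme, and the qualitative fact that superreflexivity permits sublinear regret should be regarded as anticipated by their results. Their guarantees are exponential in a sequential dimension of the class and do not identify the optimal rate for a given space. Guessing the update times with an outer experts algorithm is due to Ben-David et al. (2009).

Triangular patterns have a long history in Banach space theory. James (1972) used them to characterize superreflexivity. Wenzel (1997) and Pietsch and Wenzel (1998) studied their factorization constants and related them to other invariants, including Hilbert transforms. In Hilbert space the factorization constant of the $n\times n$ triangular matrix has order $\ln n$ (Kwapień and Pełczyński, 1970), and more precisely it is asymptotic to $(\ln n)/\pi$ (Mathias, 1993). The patterns needed here are exact on only one side of the diagonal.

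The similarity graph and the passage from an independent set to a neighborhood come from the Double-UCB algorithm of Qi et al. (2024). There the graph is determined by the true means and supplies side observations. Here feedback is complete, and the learner constructs the graphs to compress the identity of the best expert.

## 3 Problem Formulation

### 3.1 Experts with a Hidden Embedding

The horizon $T\ge2$ is known. In round $t$ the learner chooses a distribution $p_t$ on $[N]$ and then observes $\ell_t\in[-1,1]^N$. Let $L$ be the matrix with columns $\ell_1,\dots,\ell_T$. The regret is

$$R_T(L)=\sum_{t=1}^T\langle p_t,\ell_t\rangle-\min_{i\in[N]}\sum_{t=1}^T\ell_t(i).$$

Let $X\neq\{0\}$ be a real Banach space. A matrix $A$ is *$X$-embedded* if $A_{js}=f_s(x_j)$ for some $x_j\in X$ and $f_s\in X^*$ of norm at most one. The value of the game is

$$V_T(X)=\sup_{N}\ \inf_{\text{learner}}\ \sup_{L\ X\text{-embedded}}\mathbb E\,R_T(L).$$

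The learner in this definition may know $X$ and may randomize, but it never sees the embedding. Thus $V_T(X)$ is the best regret bound that is free of $N$. Trivially $V_T(X)\le2T$.

We also use the factorization constant

$$\|A\|_X=\inf\Big\{\max_j\|x_j\|\cdot\max_s\|f_s\|\ :\ A_{js}=f_s(x_j)\Big\}.$$

For $X=\ell_2$ this is the max norm. For general $X$ we do not assume that it satisfies the triangle inequality.

A space $Z$ is *finitely representable* in $X$ if each of its finite-dimensional subspaces embeds in $X$ with distortion arbitrarily close to one. In that case $\|A\|_X\le\|A\|_Z$, by the Hahn–Banach theorem. The space $X$ is *superreflexive* if every Banach space finitely representable in it is reflexive.

### 3.2 Similar Experts

For a nonempty interval $J$ of rounds, let $\mu_J(i)=|J|^{-1}\sum_{t\in J}\ell_t(i)$. For $C\subseteq[N]$, the *similarity graph* $G(C,J)$ has vertex set $C$ and joins $i$ to $i'$ when

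$$|\mu_J(i)-\mu_J(i')|\le 1/T .$$

The neighborhood of a vertex includes the vertex itself. The *greedy independent set* is obtained by scanning $C$ in increasing order and keeping each vertex that is not adjacent to one already kept. Its neighborhoods cover $C$. It has at most $2T$ members, because their means lie in $[-1,1]$ and are more than $1/T$ apart.

## 4 General Normed Spaces

We begin with the geometric quantity that governs the game. We then prove the lower bound, describe the algorithm and show that the two match.

**Ladders.** Let $A$ have rows $0,\dots,n$ and columns $1,\dots,n$. It is a *$(\gamma,\delta)$-ladder of length $n$* if there are numbers $c_1,\dots,c_n$ such that

$$A_{js}\ge c_s+\gamma\quad(j<s),\qquad |A_{js}-c_s|\le\delta\quad(j\ge s).$$

We call $\gamma$ the margin, and we call the ladder *exact* if $\delta=0$. Define

$$\rho_n(X)=\sup\{\gamma:\text{ some exact ladder of length $n$ and margin $\gamma$ is $X$-embedded}\}.$$

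Deleting the last row and column shows that $\rho_n$ is nonincreasing. Taking $x_1=-x_0$ shows that $\rho_1=2$. By scaling, every exact ladder $A$ of length $n$ and margin $\gamma$ satisfies

$$\gamma\le\rho_n(X)\,\|A\|_X. \tag{1}$$

**Proposition 4.1.** *Let $X$ be infinite-dimensional, and write $\rho_n=\rho_n(X)$.*

*(a) If a $(\gamma,\delta)$-ladder of length $n$ is $X$-embedded, then $\gamma\le\big(1+\sqrt{2\delta\sqrt n}\big)^2\rho_n$.*

*(b) For all $k,m\ge1$, $\ \rho_{km}^{-1/2}\le\rho_k^{-1/2}+\sqrt{2\lceil\log_2m\rceil}$. In particular, $\rho_n=\Omega(1/\ln n)$.*

*(c) If $X$ is superreflexive, then $\rho_n=O((\ln n)^{-1/q})$ for some $q<\infty$. Otherwise $\rho_n=2$ for all $n$.*

**Proof sketch.** An infinite-dimensional space contains a nearly Euclidean subspace that does not interact with a given finite configuration. We use this subspace to cancel the errors in (a) and to subdivide each step of a ladder in (b). Part (c) follows from classical descriptions of superreflexivity. Appendix B gives the full proof.

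### 4.1 Lower Bounds

The adversary hides the best expert among many copies, as in the lower bounds of Gofer et al. (2013) and Cohen and Mannor (2017).

**Theorem 4.2.** *For every $X$ and $T$, $\ V_T(X)\ge T\rho_T(X)$.*

*Proof.* Let $A_{js}=f_s(x_j)$ be an $X$-embedded exact ladder of length $T$ and margin $\gamma\ge0$. Fix $M\ge2$ and identify the experts with the strings in $[M]^T$. Draw a uniformly random string $z$. Let $j(i)$ be the length of the longest common prefix of $i$ and $z$, and set

$$\ell_t(i)=f_t(x_{j(i)}).$$

This loss matrix is $X$-embedded for every $z$. We have $\ell_t(i)=c_t$ when $j(i)\ge t$, and $\ell_t(i)\ge c_t+\gamma$ otherwise. In particular, expert $z$ has loss $c_t$ in every round.

The vector $\ell_t$ depends only on $z_1,\dots,z_t$. Hence $z_t$ is independent of $(z_1,\dots,z_{t-1},p_t)$. The $M$ possible values of $z_t$ give disjoint sets $\{i:j(i)\ge t\}$, so the expected mass of $p_t$ on this set is at most $1/M$. The expected regret is therefore at least $(1-1/M)\gamma T$, and some fixed $z$ achieves this. Let $M\to\infty$ and take the supremum over $\gamma$. ∎

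### 4.2 Double-Hedge

Suppose that we hold a short list of experts. As long as one of them keeps up with the best expert, it suffices to learn on the list. If all of them fall behind on some interval, we form the similarity graph of that interval. We then add the member of the independent set that is adjacent to the best expert, and we restrict later searches to its neighborhood. We know neither the intervals nor the correct members, so an outer learner runs over all possibilities.

Throughout, *Hedge* means the exponential weights rule of Lemma A.1. Over $n$ rounds, its regret to an option of prior weight $w$ is at most $\sqrt{8n\ln(1/w)}$.

A *plan with $k$ cuts* is a sequence $\sigma=(t_1,a_1,\dots,t_k,a_k)$ with $0<t_1<\dots<t_k<T$ and $a_j\in[2T]$. We allow $k=0$. Put $t_0=0$ and $t_{k+1}=T$, and call $J_s=(t_{s-1},t_s]$ the $s$-th epoch.

> **Algorithm 1: Inner learner for a plan $\sigma$**
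>
> 1. Set $C_0=[N]$ and $i_0=1$.
> 2. For $j=0,\dots,k$:
>    - During $J_{j+1}$, play a fresh copy of Hedge on the list $i_0,\dots,i_j$, with horizon $|J_{j+1}|$ and prior weights $1/(2T)$.
>    - If $j<k$, compute the greedy independent set of $G(C_j,J_{j+1})$. Let $i_{j+1}$ be its $a_{j+1}$-th member, or its last member if it has fewer. Let $C_{j+1}$ be the neighborhood of $i_{j+1}$ in this graph.

> **Algorithm 2: Double-Hedge**
>
> 1. Run Algorithm 1 for every plan $\sigma$. Denote its distributions by $p_t^\sigma$.
> 2. Run Hedge over the plans, with losses $\langle p_t^\sigma,\ell_t\rangle$. A plan with $k$ cuts has prior weight $(2T)^{-2(k+1)}$. Denote the distributions by $q_t$.
> 3. In round $t$, play $p_t=\sum_\sigma q_t(\sigma)\,p_t^\sigma$.

At most $(2T^2)^k$ plans have $k$ cuts, so the prior weights sum to at most one. The algorithm is deterministic and makes no reference to $X$.

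#### 4.2.1 Regret Analysis of Double-Hedge

Let $\lambda(L,\gamma)$ be the largest $n$ for which there are experts $i_0,\dots,i_n$ and disjoint nonempty intervals $J_1,\dots,J_n$ such that the matrix $(\mu_{J_s}(i_j))_{j,s}$ is a $(\gamma,2/T)$-ladder. Set $\lambda(L,\gamma)=0$ if there is no such $n\ge1$.

**Theorem 4.3.** *For every $N$, every $L\in[-1,1]^{N\times T}$ and every $\gamma>0$, Double-Hedge satisfies*

$$R_T(L)\le\gamma T+9\sqrt{(\lambda(L,\gamma)+1)\,T\ln(2T)} .$$

**Proof sketch.** Consider the plan that cuts as soon as every listed expert trails the best expert by $\gamma$ on average over the current epoch. Experts listed before a cut are worse by $\gamma$ on that epoch. Experts listed later are similar to the best expert on that epoch. The list therefore forms a ladder, which bounds the number of cuts. See Appendix C.

Up to the logarithm, Theorem 4.3 contains the covering bound of Cohen and Mannor (2017). Any two rows of a $(2\alpha+3/T,\,2/T)$-ladder differ by more than $2\alpha$ in some column, so $\lambda(L,2\alpha+3/T)+1$ is at most the $\alpha$-covering number. The ladder number can be much smaller. For the identity matrix it is at most one whenever $\gamma>2/T$.

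We can now state the main result.

**Theorem 4.4.** *For every infinite-dimensional Banach space $X$, as $T\to\infty$,*

$$V_T(X)=(1+o(1))\,T\rho_T(X).$$

*Double-Hedge has regret at most $(1+o(1))\,T\rho_T(X)$, uniformly over $N$ and over all $X$-embedded loss matrices. The $o(1)$ term depends only on $X$ and $T$.*

**Proof sketch.** Take $k\approx T/\ln^4T$. By Proposition 4.1(a), no ladder of length $k$ has margin noticeably above $\rho_k$. Theorem 4.3 then gives regret $(1+o(1))T\rho_k+o(T/\ln T)$. Parts (b) and (c) give $\rho_k=(1+o(1))\rho_T$. See Appendix D.

**Corollary 4.5.** *Every Banach space $X\ne\{0\}$ falls in exactly one of three cases.*

1. *$X$ is finite-dimensional, and $V_T(X)=\Theta(\sqrt T)$.*
2. *$X$ is infinite-dimensional and superreflexive, and $V_T(X)$ is both $\Omega(T/\ln T)$ and $O(T/(\ln T)^{1/q})$ for some $q<\infty$.*
3. *$X$ is not superreflexive, and $V_T(X)=2T$ for every $T$.*

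The first case is known. Its upper bound is due to Hazan et al. (2016), and its lower bound uses two experts $\pm x$ with random signs. The other cases follow from Proposition 4.1 and Theorems 4.2 and 4.4. The third case includes $\ell_1$, $\ell_\infty$ and the trace class.

**Remark 4.6.** As written, Double-Hedge takes time exponential in $T$. The guarantee of Theorem 4.4 can also be obtained with a number of operations polynomial in $N$ and $T$. One discards plans with many cuts and uses ordinary Hedge when $N$ is small. Appendix D gives the details.

## 5 Concrete Spaces

Theorem 4.4 reduces the game to the computation of $\rho_T(X)$. We now carry out this computation for two families of spaces.

### 5.1 Spaces with a Bounded Hilbert Transform

Let $Hg(u)=\frac1\pi\,\mathrm{p.v.}\!\int g(u-\tau)\,\frac{d\tau}{\tau}$ be the Hilbert transform. For $1<p<\infty$, let $\hbar_p(Y)\in[1,\infty]$ be its norm on the functions in $L_p(\mathbb R;Y)$ that take values in a finite-dimensional subspace. This norm is finite exactly when $Y$ is a UMD space (Burkholder, 1983; Bourgain, 1983). For a Hilbert space, $\hbar_2=1$.

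**Theorem 5.1.** *Let $1<p<\infty$. Every infinite-dimensional $X$ satisfies*

$$\pi\le\liminf_{T\to\infty}\frac{V_T(X)\ln T}{T}\le\limsup_{T\to\infty}\frac{V_T(X)\ln T}{T}\le\pi\hbar_p(X).$$

*For every Banach space $Y\neq\{0\}$,*

$$\lim_{T\to\infty}\frac{V_T(\ell_p(Y))\ln T}{T}=\pi\hbar_p(Y).$$

**Proof sketch.** A tapered Hilbert transform turns a ladder of length $n$ and margin $\gamma$ into vectors of norm at least about $\gamma\ln n/\pi$. Conversely, translates of a function that nearly attains $\hbar_p(Y)$, combined over many scales, form a ladder. See Appendix E.

Thus every infinite-dimensional UMD space has value $\Theta(T/\ln T)$. The space $\ell_p(Y)$ has this rate if and only if $Y$ is UMD. Pichorides (1972) proved that $\hbar_p(\mathbb R)=\cot(\pi/(2p^*))$, which gives the following.

**Corollary 5.2.** *For $1<p<\infty$ and $p^*=\max\{p,p/(p-1)\}$,*

$$V_T(\ell_p)=\Big(\pi\cot\frac{\pi}{2p^*}+o(1)\Big)\frac{T}{\ln T}.$$

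At $p=2$ the constant is $\pi$, the smallest possible in infinite dimension. The $O(\sqrt T)$ bound asked for by Hazan et al. (2016) therefore fails in every infinite-dimensional space.

### 5.2 Spaces with Slower Rates

The range in the second case of Corollary 4.5 reflects real differences between spaces.

**Theorem 5.3.** *For every $\theta\in(0,1)$ there is a superreflexive space $X$ with*

$$V_T(X)=\Theta\big(T/(\ln T)^\theta\big).$$

The space is obtained by interpolating between $\ell_1$ and a Hilbert norm adapted to the triangular matrix. The proof is in Appendix F.

## 6 Conclusion

We determined the first-order value of the hidden-embedding game for every infinite-dimensional norm. One algorithm, based on independent sets of similarity graphs, attains it for all norms at once. Our results concern bounds that hold uniformly in the number of experts, and the hard instances use exponentially many experts. We have not determined the joint dependence on $T$ and a smaller $N$ for a general norm.

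## References

- A. Assos, I. Attias, Y. Dagan, C. Daskalakis and M. Fishelson. Online learning and solving infinite games with an ERM oracle. COLT, 2023.
- S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.
- J. Bergh and J. Löfström. *Interpolation Spaces*. Springer, 1976.
- J. Bourgain. Some remarks on Banach spaces in which martingale difference sequences are unconditional. *Ark. Mat.*, 1983.
- D. Burkholder. A geometric condition that implies the existence of certain singular integrals of Banach-space-valued functions. Conference on Harmonic Analysis in Honor of Antoni Zygmund, 1983.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.
- A. Cohen and S. Mannor. Online learning with many experts. arXiv:1702.07870, 2017.
- A. Dvoretzky. Some results on convex bodies and Banach spaces. International Symposium on Linear Spaces, 1961.
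- D. Foster, A. Rakhlin and K. Sridharan. ZigZag: A new approach to adaptive online learning. COLT, 2017.
- P. Gaillard, G. Stoltz and T. van Erven. A second-order bound with excess losses. COLT, 2014.
- E. Gofer, N. Cesa-Bianchi, C. Gentile and Y. Mansour. Regret minimization for branching experts. COLT, 2013.
- E. Hazan, T. Koren, R. Livni and Y. Mansour. Online learning with low rank experts. COLT, 2016.
- R. C. James. Uniformly non-square Banach spaces. *Ann. of Math.*, 1964.
- R. C. James. Some self-dual properties of normed linear spaces. Symposium on Infinite-Dimensional Topology, 1972.
- T. Koren and R. Livni. Affine-invariant online optimization and the low-rank experts problem. NIPS, 2017.
- S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 1970.
- R. Mathias. The Hadamard operator norm of a circulant and applications. *SIAM J. Matrix Anal. Appl.*, 1993.
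- S. Pichorides. On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov. *Studia Math.*, 1972.
- A. Pietsch and J. Wenzel. *Orthonormal Systems and Banach Space Geometry*. Cambridge, 1998.
- G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.*, 1975.
- G. Pisier. *Martingales in Banach Spaces*. Cambridge, 2016.
- H. Qi, G. Fei and L. Zhu. Graph feedback bandits with similar arms. UAI, 2024.
- J. Schäffer and K. Sundaresan. Reflexivity and the girth of spheres. *Math. Ann.*, 1970.
- N. Srebro, K. Sridharan and A. Tewari. On the universality of online mirror descent. NIPS, 2011.
- J. Wenzel. Superreflexivity and J-convexity of Banach spaces. *Acta Math. Univ. Comenianae*, 1997.

## Appendix A. Facts and Lemmas

The first lemma uses a separate learning rate for each option, as in Gaillard et al. (2014).

**Lemma A.1.** *Let finitely many options $\sigma$ have weights $w_\sigma\in(0,1)$ with sum at most one. For every horizon $n$, there is a rule whose regret to each $\sigma$, on losses in $[-1,1]$, is at most $\sqrt{8n\ln(1/w_\sigma)}$.*

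*Proof.* Let $\eta_\sigma=\sqrt{\ln(1/w_\sigma)/(2n)}$. Let $r_t(\sigma)\in[-2,2]$ be the learner's loss minus the loss of $\sigma$ in round $t$. Define

$$W_t(\sigma)=\frac{w_\sigma\exp\big(\eta_\sigma\sum_{s\le t}r_s(\sigma)\big)}{\cosh^t(2\eta_\sigma)},\qquad q_t(\sigma)\propto W_{t-1}(\sigma)\tanh(2\eta_\sigma).$$

By convexity, $e^{\eta r}\le\cosh(2\eta)+\frac r2\sinh(2\eta)$ for $|r|\le2$. Since $\sum_\sigma q_t(\sigma)r_t(\sigma)=0$, the sum $\sum_\sigma W_t(\sigma)$ is nonincreasing, and so $W_n(\sigma)\le1$. Using $\ln\cosh(2\eta)\le2\eta^2$, we get

$$\sum_tr_t(\sigma)\le\frac{\ln(1/w_\sigma)}{\eta_\sigma}+2n\eta_\sigma=\sqrt{8n\ln(1/w_\sigma)}.\qquad∎$$

**Fact A.2** (Dvoretzky, 1961). *$\ell_2$ is finitely representable in every infinite-dimensional Banach space.*

**Fact A.3** (Pisier, 1975). *If $X$ is superreflexive, there are $C,q<\infty$ such that every $X$-valued martingale satisfies $\sum_{l=1}^m\mathbb E\|M_l-M_{l-1}\|^q\le C^q\,\mathbb E\|M_m\|^q$.*

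**Fact A.4** (James, 1964; Schäffer and Sundaresan, 1970; see Pisier, 2016). *If $X$ is not superreflexive, then for all $n\ge1$ and $\delta>0$ there are $x_0,\dots,x_n$ in its unit ball with*

$$\Big\|\sum_{j<s}x_j-\sum_{j\ge s}x_j\Big\|>n+1-\delta\qquad(s=1,\dots,n).$$

**Lemma A.5.** *The $m\times m$ matrix $(\mathbb 1\{j<s\})$ has max norm at most $\lceil\log_2m\rceil$.*

*Proof.* Write the indices $0,\dots,m-1$ with $\lceil\log_2m\rceil$ bits. Let $y_j$ be the indicator vector of the prefixes of $j$ that are followed by $0$. Let $z_s$ be the indicator vector of the prefixes of $s$ that are followed by $1$. Then $\langle y_j,z_s\rangle=\mathbb 1\{j<s\}$, and each vector has at most $\lceil\log_2m\rceil$ ones. ∎

**Lemma A.6.** *If $X$ is infinite-dimensional, then all matrices $A,B$ of equal size satisfy*

$$\sqrt{\|A+B\|_X}\le\sqrt{\|A\|_X}+\sqrt{2\|B\|_{\ell_2}} .$$

*Proof.* Fix $a>\sqrt{\|A\|_X}$, $b>\sqrt{2\|B\|_{\ell_2}}$ and $\eta>0$. Write $A_{js}=f_s(x_j)$ with $\|x_j\|,\|f_s\|\le a$. Write $B_{js}=\langle y_j,z_s\rangle$ in some $\mathbb R^r$, with $|y_j|\le b$ and $|z_s|\le b/2$.

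We use Mazur's construction. Let $E$ be the span of the $x_j$. Choose finitely many norm-one functionals $g_l$ such that $\|e\|\le(1+\eta)\max_l|g_l(e)|$ on $E$. Let $Z$ be the common kernel of all the $f_s$ and $g_l$, which is infinite-dimensional. For $e\in E$ and $z\in Z$ we have $\|e\|\le(1+\eta)\|e+z\|$. Hence $E\cap Z=\{0\}$ and

$$\|z\|\le(2+\eta)\|e+z\|.$$

By Fact A.2 there is a linear map $Q:\mathbb R^r\to Z$ with $|y|\le\|Qy\|\le(1+\eta)|y|$. Define $h_s(e+Qy)=\langle y,z_s\rangle$ on $E\oplus Q\mathbb R^r$. This functional has norm at most $(2+\eta)b/2$, and we extend it to $X$ with the same norm. Then

$$(f_s+h_s)(x_j+Qy_j)=A_{js}+B_{js}.$$

Both factors have norm at most $a+(1+\eta)b$. Let $a$, $b$ and $\eta$ decrease to their limits. ∎

**Lemma A.7.** *For every integer $K\ge1$ there is a kernel $w_K:\mathbb Z\to\mathbb R$ with the following properties, where $h_K=\ln(2K)+\frac1{4K}$.*

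*(a) It is supported on $[-K,K+1]$, it satisfies $w_K(r)=-w_K(1-r)\ge0$ for $r\ge1$, and $\sum_{r\ge1}w_K(r)=h_K$.*

*(b) For all $X$ and $1<p<\infty$, convolution with $w_K$ has norm at most $\pi\hbar_p(X)$ on $\ell_p(\mathbb Z;X)$.*

*(c) If this convolution has norm at most $D$ on $\ell_p(\mathbb Z;X)$, then for $n>2K$,*

$$\rho_n(X)\le\frac{D}{h_K}\Big(\frac{n+1}{n-2K}\Big)^{1/p}.$$

*Proof.* Define

$$\kappa(r)=\frac{(1-|r|/K)_+}{r},\qquad\Phi(r)=\int_{|r|}^\infty\kappa,\qquad\phi(r)=\int_{r-1/2}^{r+1/2}\Phi,\qquad w_K(r)=\phi(r-1)-\phi(r).$$

(a) On the integers, $\phi$ is even, nonincreasing in $|r|$, and zero for $|r|\ge K+1$. This gives the support, the signs and the antisymmetry. The sum over $r\ge1$ telescopes to $\phi(0)$. Since $\Phi(r)=\ln(K/r)-1+r/K$ on $(0,K]$, we get $\phi(0)=h_K$.

(b) Given a finitely supported sequence $(x_j)$, put $x(u)=x_{\lfloor u\rfloor}$. Partition $\mathbb R$ into intervals $I$ of length $K$ with a uniformly random shift. For each shift, the map $x\mapsto\pi\sum_I\mathbb 1_IH(\mathbb 1_Ix)$ has norm at most $\pi\hbar_p(X)$ in $L_p$. Two points $u,v$ lie in the same interval with probability $(1-|u-v|/K)_+$. The average of these maps over the shift is therefore principal-value convolution with $\kappa$. It sends $x$ to the function

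$$v\mapsto\sum_j\big(\Phi(v-j-1)-\Phi(v-j)\big)x_j .$$

Averaging over $v\in(s-\frac12,s+\frac12)$ is a contraction from $L_p$ to $\ell_p$, and it gives $\sum_jw_K(s-j)x_j$.

(c) Let $f_s(x_j)$ be an $X$-embedded exact ladder of length $n$ and margin $\gamma\ge0$. Put $x_j=0$ outside $\{0,\dots,n\}$. For $K+1\le s\le n-K$, only indices $j\in\{0,\dots,n\}$ have $w_K(s-j)\neq0$. Since $w_K$ sums to zero,

$$\Big\|\sum_jw_K(s-j)x_j\Big\|\ge\sum_jw_K(s-j)\big(f_s(x_j)-c_s\big)\ge\gamma h_K .$$

There are $n-2K$ such values of $s$, so $\gamma h_K(n-2K)^{1/p}\le D(n+1)^{1/p}$. ∎

## Appendix B. Proof of Proposition 4.1

(a) Let $A$ be the given ladder, and put $B_{js}=(c_s-A_{js})\mathbb 1\{j\ge s\}$. Each row of $B$ has Euclidean norm at most $\delta\sqrt n$, so $\|B\|_{\ell_2}\le\delta\sqrt n$. The matrix $A+B$ is an exact ladder of margin $\gamma$. Apply (1) and Lemma A.6.

(b) Fix $0<\gamma<\rho_k$. Take an exact ladder $A$ of length $k$ and margin $1$ with $\|A\|_X\le1/\gamma$. For $0\le j\le km$ and $1\le s\le km$, define

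$$A'_{js}=A_{\lceil j/m\rceil,\lceil s/m\rceil},\qquad B_{js}=\mathbb 1\{j<s\text{ and }\lceil j/m\rceil=\lceil s/m\rceil\}.$$

Repeating rows and columns preserves the factorization constant, so $\|A'\|_X\le1/\gamma$. The matrix $B$ is block diagonal. Applying Lemma A.5 to its blocks in mutually orthogonal subspaces gives $\|B\|_{\ell_2}\le\lceil\log_2m\rceil$.

We check that $A'+B$ is an exact ladder of margin $1$. Write $c=c_{\lceil s/m\rceil}$.

- If $j\ge s$, then $A'_{js}=c$ and $B_{js}=0$.
- If $j<s$ and both lie in the same block, then $A'_{js}=c$ and $B_{js}=1$.
- If $j$ lies in an earlier block than $s$, then $A'_{js}\ge c+1$ and $B_{js}=0$.

By (1) and Lemma A.6, $\rho_{km}^{-1/2}\le\gamma^{-1/2}+\sqrt{2\lceil\log_2m\rceil}$. Let $\gamma\uparrow\rho_k$. The case $k=1$, where $\rho_1=2$, shows that every $\rho_n$ is positive and that $\rho_n=\Omega(1/\ln n)$.

(c) Suppose that $X$ is superreflexive. Take an $X$-embedded exact ladder $f_s(x_j)$ of length $n$ and margin $\gamma>0$. Put $m=\lfloor\log_2(n+1)\rfloor$, and draw $j$ uniformly from $\{0,\dots,2^m-1\}$. Let $M_l$ be the conditional expectation of $x_j$ given the leading $l$ bits of $j$.

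Up to sign, $M_l-M_{l-1}$ is half the difference between the averages over the two halves of a dyadic block. Apply $f_s$, where $s$ is the first index of the right half. This gives $\|M_l-M_{l-1}\|\ge\gamma/2$. By Fact A.3, $m(\gamma/2)^q\le C^q$, so $\rho_n\le2Cm^{-1/q}$.

Suppose now that $X$ is not superreflexive. Take the vectors of Fact A.4, and let $f_s$ be a norming functional of the $s$-th signed sum. The $n+1$ signed values $\pm f_s(x_j)$ are each at most one, and their sum exceeds $n+1-\delta$. Each therefore exceeds $1-\delta$. So $(f_s(x_j))$ is a $(2-\delta,\delta)$-ladder with $c_s=-1$. Part (a), with $\delta\to0$, gives $\rho_n=2$. ∎

## Appendix C. Proof of Theorem 4.3

Fix $L$, $\gamma$ and a best expert $i^*$. We construct one plan with small regret.

**The plan.** The set $C_j$ and the list $i_0,\dots,i_j$ depend only on the first $j$ pairs of a plan, so we may proceed recursively. Suppose that these pairs have been chosen and that $i^*\in C_j$, as is true for $j=0$. Look for the first $t$ with $t_j<t<T$ such that

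$$\min_{0\le l\le j}\mu_{(t_j,t]}(i_l)\ge\mu_{(t_j,t]}(i^*)+\gamma. \tag{2}$$

If there is none, finish the plan with $k=j$. Otherwise put $t_{j+1}=t$. The neighborhoods of the greedy independent set of $G(C_j,J_{j+1})$ cover $C_j$, and this set has at most $2T$ members. We can therefore choose $a_{j+1}\in[2T]$ so that $i^*\in C_{j+1}$.

**The number of cuts.** For $1\le s\le k$, let $c_s=\mu_{J_s}(i^*)$. If $j<s$, then (2) gives $\mu_{J_s}(i_j)\ge c_s+\gamma$. If $j\ge s$, then $i_j\in C_j\subseteq C_s$ and $i^*\in C_s$. Both experts have $J_s$-mean within $1/T$ of that of $i_s$, so $|\mu_{J_s}(i_j)-c_s|\le2/T$. These means form a $(\gamma,2/T)$-ladder, and hence

$$k\le\lambda(L,\gamma).$$

**The regret.** Fix an epoch $J_{j+1}$ with $0\le j\le k$. Either it consists of one round, or (2) fails at $t=t_{j+1}-1$. In both cases, some listed expert has total loss on this epoch at most that of $i^*$ plus $\gamma|J_{j+1}|+2$. By Lemma A.1, the inner Hedge adds at most $\sqrt{8|J_{j+1}|\ln(2T)}$.

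Sum over the $k+1$ epochs and use the Cauchy–Schwarz inequality. The regret of the plan is at most

$$\gamma T+2(k+1)+\sqrt{8(k+1)T\ln(2T)} .$$

The outer Hedge adds at most $4\sqrt{(k+1)T\ln(2T)}$, again by Lemma A.1. Since $k+1\le T$ and $\ln(2T)\ge1$, we have $2(k+1)\le2\sqrt{(k+1)T\ln(2T)}$. Finally, $2+\sqrt8+4<9$. ∎

## Appendix D. Proofs of Theorem 4.4 and Remark 4.6

The lower bound is Theorem 4.2. If $X$ is not superreflexive, then $\rho_T=2$ and the upper bound is trivial. Assume that $X$ is superreflexive, and put

$$m=\lceil\ln^4T\rceil,\qquad k=\lceil T/m\rceil\le T.$$

Let $L$ be $X$-embedded. The dual ball is convex, so every matrix of means $(\mu_{J_s}(i_j))$ is also $X$-embedded.

Suppose that $\lambda(L,\gamma)\ge k$. Keeping rows $0,\dots,k$ and columns $1,\dots,k$ gives an $X$-embedded $(\gamma,2/T)$-ladder of length $k$. Proposition 4.1(a) then yields $\gamma\le(1+2T^{-1/4})^2\rho_k$. For every larger $\gamma$ we thus have $\lambda(L,\gamma)+1\le k$. Applying Theorem 4.3 and letting $\gamma$ decrease, we obtain

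$$R_T(L)\le(1+2T^{-1/4})^2\,T\rho_k+9\sqrt{kT\ln(2T)} . \tag{3}$$

The last term is $O(T/\ln^{3/2}T)$. This is $o(T\rho_T)$, because $\rho_T=\Omega(1/\ln T)$.

Since $km\ge T$, monotonicity and Proposition 4.1(b) give

$$\rho_T\ge\rho_{km}\ge\frac{\rho_k}{\big(1+\sqrt{2\rho_k\lceil\log_2m\rceil}\big)^2}.$$

By Proposition 4.1(c),

$$\rho_k\lceil\log_2m\rceil=O\big((\ln T)^{-1/q}\ln\ln T\big)\to0 .$$

Hence $\rho_k\le(1+o(1))\rho_T$. Substituting into (3) proves the theorem. ∎

For Remark 4.6, we distinguish two cases. If $\ln N\le T/\ln^3T$, run Hedge on all experts. Its regret is $O(T/\ln^{3/2}T)=o(T\rho_T)$.

Otherwise, run Double-Hedge on the plans with fewer than $k$ cuts. The proof of (3) uses no other plans. For large $T$, their number is at most

$$(2T^2)^k\le\exp(3T/\ln^3T)\le N^3.$$

Each plan needs a number of operations polynomial in $N$ and $T$. ∎

## Appendix E. Proof of Theorem 5.1

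By Theorem 4.4, it suffices to prove the statements with $\rho_n\ln n$ in place of $V_T\ln T/T$.

**Upper bounds.** Lemma A.7 with $K=\lfloor n/\ln n\rfloor$ gives $\limsup_n\rho_n(X)\ln n\le\pi\hbar_p(X)$. By Fubini's theorem, $\hbar_p(\ell_p(Y))=\hbar_p(Y)$.

**Lower bound for $X=\ell_p(Y)$.** Let $p'=p/(p-1)$. Take smooth compactly supported functions $g:\mathbb R\to Y$ and $h:\mathbb R\to Y^*$, with values in finite-dimensional subspaces, such that $\|g\|_p=\|h\|_{p'}=1$ and

$$\beta=\int\langle h(u),Hg(u)\rangle\,du>0 .$$

By density and duality, the supremum of such $\beta$ is $\hbar_p(Y)$. Define

$$c(\tau)=\int\langle h(u),g(u-\tau)\rangle\,du,\qquad\psi(\tau)=\frac{c(\tau)-c(-\tau)}2 .$$

The function $\psi$ is smooth, odd and supported in some $[-R,R]$ with $R\ge1$. The definition of $H$ gives $\int_0^\infty\psi(\tau)\frac{d\tau}\tau=\frac{\pi\beta}2$.

Let $n\ge2$. For $0\le j\le n$ and $1\le s\le n$, put $\tau_{js}=2s-1-2j$. This is at least $1$ when $j<s$ and at most $-1$ when $j\ge s$. Define

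$$A_{js}=\int_{1/n}^R\psi(\tau_{js}\omega)\frac{d\omega}\omega,\qquad B_{js}=\int_0^{1/n}\psi(\tau_{js}\omega)\frac{d\omega}\omega .$$

Then $A_{js}+B_{js}=\frac{\pi\beta}2\operatorname{sign}(\tau_{js})$. So $A+B$ is an exact ladder of margin $\pi\beta$. We bound the two summands separately.

*The matrix $A$.* Let $\Omega=\mathbb R\times[1/n,R]\times\{\pm1\}$. Give it the product of $du$, $d\omega/\omega$ and the uniform probability on the sign $\epsilon$. Set

$$x_j(u,\omega,\epsilon)=g(u+2j\epsilon\omega),\qquad f_s(u,\omega,\epsilon)=\epsilon\,h(u+(2s-1)\epsilon\omega).$$

Their norms in $L_p(\Omega;Y)$ and $L_{p'}(\Omega;Y^*)$ are $(\ln Rn)^{1/p}$ and $(\ln Rn)^{1/p'}$. Integrating their pairing over $u$ gives $\epsilon\,c(\epsilon\tau_{js}\omega)$, and averaging over $\epsilon$ gives $\psi(\tau_{js}\omega)$. Thus $f_s(x_j)=A_{js}$. Approximation by simple functions shows that $L_p(\Omega;Y)$ is finitely representable in $\ell_p(Y)$. Hence

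$$\|A\|_X\le\ln(Rn).$$

*The matrix $B$.* By Fourier inversion, $\psi(\tau)=\int_0^\infty b(\xi)\sin(\xi\tau)\,d\xi$, where $C_0=\int_0^\infty\xi|b(\xi)|\,d\xi<\infty$. For $v>0$,

$$\sin(v\tau_{js})=\sin(v(2s-1))\cos(2vj)-\cos(v(2s-1))\sin(2vj).$$

This is a difference of two matrices of rank at most one, each with entries bounded by $2nv$. Its max norm is therefore at most $4nv$. The triangle inequality for the max norm gives

$$\|B\|_{\ell_2}\le\int_0^{1/n}\!\!\int_0^\infty4n\xi\omega\,|b(\xi)|\,d\xi\,\frac{d\omega}\omega=4C_0 .$$

By (1) and Lemma A.6,

$$\rho_n(X)\ge\frac{\pi\beta}{\big(\sqrt{\ln(Rn)}+\sqrt{8C_0}\big)^2}.$$

The constants $R$ and $C_0$ do not depend on $n$, so $\liminf_n\rho_n(X)\ln n\ge\pi\beta$. Now take the supremum over $\beta$. This argument also covers the case $\hbar_p(Y)=\infty$.

**Lower bound for general $X$.** By Fact A.2, $\rho_n(X)\ge\rho_n(\ell_2)$. The case $Y=\mathbb R$, $p=2$ gives $\rho_n(\ell_2)\ln n\to\pi$. ∎

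## Appendix F. Proof of Theorem 5.3

We use three standard properties of the complex interpolation space $[E,F]_\theta$ (Bergh and Löfström, 1976, Chapters 4 and 5).

- A vector $a\in E\cap F$ has norm at most $\|a\|_E^{1-\theta}\|a\|_F^\theta$.
- A linear map with norms $D_0$ and $D_1$ at the two endpoints has norm at most $D_0^{1-\theta}D_1^\theta$ between the interpolated spaces.
- $[\ell_2(E),\ell_2(F)]_\theta=\ell_2([E,F]_\theta)$ with equal norms.

**The space.** For $n\ge1$, put $d_n=\lceil\log_2(n+1)\rceil$. By Lemma A.5 there are real vectors with $\langle y_j,z_s\rangle=\mathbb 1\{j<s\}$ for $0\le j,s\le n$, where $|y_j|\le1$ and $|z_s|\le d_n$. Let $E_n$ be $\mathbb C^{n+1}$ with the $\ell_1$ norm. Let $F_n$ be $\mathbb C^{n+1}$ with the Hilbert norm

$$\|a\|_{F_n}^2=\frac12\Big(\Big|\sum_ja_jy_j\Big|^2+\sum_j|a_j|^2\Big).$$

Put $X_n=[E_n,F_n]_\theta$. Let $X$ be the $\ell_2$-sum of the spaces $X_n$, regarded as a real space.

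**Lower bound.** Each coordinate vector $e_j$ has norm at most one in $E_n$ and in $F_n$, and hence in $X_n$. Consider the functional

$$\varphi_s(a)=\sum_{j<s}a_j=\Big\langle\sum_ja_jy_j,z_s\Big\rangle .$$

It has norm at most $1$ on $E_n$ and at most $\sqrt2\,d_n$ on $F_n$. Its norm on $X_n$ is therefore at most $(\sqrt2\,d_n)^\theta$. The matrix $\operatorname{Re}\varphi_s(e_j)=\mathbb 1\{j<s\}$ is an exact ladder of margin one. By (1),

$$\rho_n(X)\ge(\sqrt2\,d_n)^{-\theta}.$$

**Upper bound.** Fix $m\ge1$. Convolution with $w_K$ has norm at most $\sum_r|w_K(r)|=2h_K$ on $\ell_2(\mathbb Z;E_m)$. By Lemma A.7(b), it has norm at most $\pi$ on $\ell_2(\mathbb Z;F_m)$. Its norm on $\ell_2(\mathbb Z;X_m)$ is thus at most $(2h_K)^{1-\theta}\pi^\theta$. Summing squares over $m$ gives the same bound on $\ell_2(\mathbb Z;X)$.

For $n\ge4$, Lemma A.7(c) with $K=\lfloor n/4\rfloor$ now gives $\rho_n(X)=O(h_K^{-\theta})=O((\ln n)^{-\theta})$.

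Hence $\rho_n(X)=\Theta((\ln n)^{-\theta})$. Proposition 4.1(c) shows that $X$ is superreflexive, and Theorem 4.4 gives the stated value. ∎
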